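# Dithered Distillation: The Limits of Selective Sampling in Noise of Bounded Power

Claude

*Autonomous unpublished manuscript*

## Abstract

In independent Gaussian noise, distilled sensing recovers $n^{1-\beta}$ signal components of any diverging amplitude in about $\log_2\log n$ steps. We determine how far this guarantee extends when each noise variable is only known to have second moment at most one, with arbitrary tails and dependence. Every deterministic adaptive procedure then needs amplitude much larger than $\sqrt{\log n}$, however many steps it takes. Randomly perturbing the sensing energies, independently of the noise, restores the guarantee. We find the minimax risk of both kinds of procedure, up to absolute constants, for every number of steps. To recover all diverging amplitudes, $\log_2\log n-O(1)$ steps are necessary and sufficient when the common amplitude is known. When only a lower bound on the amplitudes is known, the base $2$ becomes $1+1/\sqrt2$. For a known amplitude and a budget imposed in expectation, we also obtain exact asymptotic constants.

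## 1 INTRODUCTION

Let $\mu\in\mathbb R^n$ have $s$ non-zero components, and suppose it is observed in $k$ steps through

$$X_i^{(j)}=\sqrt{\phi_i^{(j)}}\,\mu_i+Z_i^{(j)},\qquad i=1,\dots,n,\quad j=1,\dots,k. \tag{1}$$

The sensing energies $\phi_i^{(j)}\ge0$ may depend on earlier observations, subject to the budget

$$\sum_{i,j}\phi_i^{(j)}\le n. \tag{2}$$

Haupt, Castro and Nowak (2009) studied this model with $s=n^{1-\beta}$ and independent $\mathcal N(0,1)$ noise. Non-adaptive sensing then requires amplitude $\sqrt{2\beta\log n}$. Their *distilled sensing* (DS) procedure repeatedly discards the locations with negative observations. It recovers amplitudes as small as any fixed iterate of the logarithm, in $1+\lceil\log\log n/\log(2-\Delta)\rceil$ steps for any $\Delta\in(0,1)$. They later reached every diverging amplitude with $\log_2\log n+O(1)$ steps (Haupt et al., 2011). Castro (2014) gave matching lower bounds on the amplitude, so the remaining room for improvement lies in the number of steps and in the assumptions on the noise.

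Existing work in these directions relies on independent samples. Malloy and Nowak (2014) allow general distributions, using a known null law and order $\log n$ passes. Bubeck et al. (2013) show that finite variance can replace Gaussian tails in bandit problems. Agarwal et al. (2017) obtain iterated-logarithm bounds on the number of rounds needed to select the best coins.

Here we assume only that $\mathbb E(Z_i^{(j)})^2\le1$. This permits, for example, a location that produced one outlier to keep producing them. We show three things.

* Without randomization, the gain of DS is lost. Recovery requires amplitude $\alpha\gg\sqrt{\log n}$, even if the noise is centred and uncorrelated.
* With randomization, $k$ steps suffice exactly when $\alpha\gg n^{\beta/\gamma_k}$, for an explicit, exponentially growing sequence $\gamma_k$. For a known amplitude, $\gamma_k$ is of order $2^k$. The step count of DS is therefore optimal for this much larger noise class.
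* For a fixed known amplitude, a budget imposed in expectation and slightly more steps, the minimax risk of randomized procedures tends to $e^{-\alpha^2/2}$. This is also the optimum in independent Gaussian noise.

Using random inputs against arbitrary noise is an old idea, found in arbitrarily varying channels (Blackwell et al., 1960; Hughes and Narayan, 1987) and in system identification (Granichin, 2004). The contribution here is to determine how randomization combines with adaptive focusing of energy.

Section 2 defines the problem and Section 3 describes the procedure. The main results are in Section 4, followed by a discussion in Section 5. All proofs are in the Appendix.

## 2 SPARSE RECOVERY IN NOISE OF BOUNDED POWER

Let $\mathcal A$ be the class of all joint laws of the array $Z=(Z_i^{(j)})$ with $\mathbb E(Z_i^{(j)})^2\le1$ for all $i,j$. Let $\mathcal U\subset\mathcal A$ consist of the laws under which the entries are also centred and pairwise uncorrelated.

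Write $\mathcal S$ for the support of $\mu$, with $|\mathcal S|=s\geq1$, and put $N=n/s$. We consider two signal classes. In the case of *known amplitude*, $\mu_i=\alpha$ on $\mathcal S$. In the case of *unknown amplitudes*, the entries on $\mathcal S$ are arbitrary subject to $\mu_i\ge\alpha$. In both cases the procedure is given $s$ and $\alpha>0$.

A procedure chooses the energies at each step as measurable functions of all earlier observations and of a random seed independent of $Z$. It is *deterministic* if it uses no seed, as is true of DS. The output $\widehat{\mathcal S}$ is judged by its false-discovery and non-discovery proportions,

$$\mathrm{FDP}=\frac{|\widehat{\mathcal S}\setminus\mathcal S|}{\max(1,|\widehat{\mathcal S}|)},\qquad \mathrm{NDP}=\frac{|\mathcal S\setminus\widehat{\mathcal S}|}{s}.$$

Adding $|\mathcal S\setminus\widehat{\mathcal S}|$ to the numerator and denominator of the FDP shows that

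$$\mathrm{FDP}+\mathrm{NDP}\le\frac{|\widehat{\mathcal S}\setminus\mathcal S|+2|\mathcal S\setminus\widehat{\mathcal S}|}{s}. \tag{3}$$

The *risk* of a procedure is the supremum of $\mathbb E[\mathrm{FDP}+\mathrm{NDP}]$ over the signal class and the noise class. Let $R_{\rm det}$ and $R_{\rm rand}$ be the infimal risks of deterministic and randomized $k$-step procedures that satisfy (2) on every input. Recovery is *possible* when this risk tends to zero.

We also use a *mean budget*, as do Malloy and Nowak (2014). It requires (2) only in expectation, for every noise law in the class and every signal with at most $s$ components of amplitude $\alpha$. The corresponding risks are $\overline R_{\rm det}$ and $\overline R_{\rm rand}$.

## 3 DITHERED DISTILLATION

Suppose a signal component would produce a reading of size $A_j$ at step $j$. Noise can imitate that reading with probability about $A_j^{-2}$. Under dependence these probabilities need not multiply, since the same null location can imitate a signal at every step.

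Now multiply the gain at each location by a fresh random factor, which we call a *dither*. A signal follows the dither, whereas the noise has to guess it. With a tolerance of order one, the guess at step $l$ succeeds with probability about $1/A_l$. These probabilities do multiply, whatever the noise.

The fraction of nulls left after $j$ steps is thus about $A_j^{-2}\prod_{l\le j}A_l^{-1}$. If the amplitude is unknown, the last reading is spent on estimating it and the factor $l=j$ is lost. The energy per location at the next step can be inversely proportional to the fraction left. Writing $A_j\approx\alpha^{a_j}$ suggests defining $\gamma_0=0$ and, for $j\geq1$,

$$a_j=1+\frac{\gamma_{j-1}}2,\qquad 
\gamma_j=\begin{cases}2a_j+\sum_{l\le j}a_l,&\text{known amplitude},\\ 2a_j+\sum_{l<j}a_l,&\text{unknown amplitudes}.\end{cases} \tag{4}$$

With $a_0=0$, differencing gives $a_{j+1}=\frac52a_j-a_{j-1}$ in the first case and $a_{j+1}=2a_j-\frac12a_{j-1}$ in the second. Hence

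$$\gamma_k=2\,\frac{\lambda_+^{k+1}-\lambda_-^{k+1}}{\lambda_+-\lambda_-}-2,\qquad 
\lambda_\pm=\begin{cases}2^{\pm1},&\text{known amplitude},\\ 1\pm1/\sqrt2,&\text{unknown amplitudes}.\end{cases} \tag{5}$$

In both cases $a_j\ge j$ and $a_{j+1}\ge\frac32a_j$.

Algorithm 1 implements this idea. At each location it stores the set of amplitudes compatible with the readings so far, and it discards the location when that set is empty.

> **Algorithm 1: Dithered distillation.**
>
> **Input:** $\alpha$, $k$, and $N>1$.
>
> **Initialize:**
> $h=N^{1/\gamma_k}$ and $\sigma=128h/\alpha$;
> gains $c_j=2^{j-3}h^{a_j-1}$ and tolerances $w_j=2^j/\sigma$;
> $Q_j=8^jh^{\gamma_j}$ and $k'=\min\{j:Q_j\ge N\}\le k$;
> $C_i=\{\alpha\}$ (known amplitude) or $C_i=[\alpha,\infty)$ (unknown amplitudes).
>
> **Distillation:** for $j=1,\dots,k'$ and each $i$ with $C_i\neq\emptyset$:
> 1. Draw $D_i^{(j)}$ uniformly from $[1,2]$, independently of all else.
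> 2. Observe (1) with $\sqrt{\phi_i^{(j)}}=c_jD_i^{(j)}$.
> 3. Set $C_i\leftarrow\{x\in C_i:|X_i^{(j)}-xc_jD_i^{(j)}|\le w_j\}$.
>
> Locations with $C_i=\emptyset$ receive no energy.
>
> **Output:** $\widehat{\mathcal S}=\{i:C_i\ne\emptyset\}$.

To enforce (2), we abort and return the empty set if the next step would exceed the budget.

## 4 MAIN RESULTS

Below, $f\asymp g$ means that $f/g$ lies between two positive absolute constants. In particular, these constants do not depend on $k$. We begin with deterministic procedures.

**Theorem 4.1.** *Let $N=n/s\ge256$, $k\ge1$ and $\alpha>0$. For either signal class and either noise class,*

$$R_{\rm det}\asymp\min\left\{1,\frac{k(N^{1/k}-1)}{\alpha^2}\right\}.$$

Since $k(N^{1/k}-1)\ge\log N$, no choice of thresholds, energies or number of steps lets a deterministic procedure recover amplitudes of order $\sqrt{\log N}$. Dithering removes this barrier.

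**Theorem 4.2.** *Let $N=n/s\ge256$, $k\ge1$ and $\alpha>0$. For either signal class, with the corresponding $\gamma_k$ in (5), and either noise class,*

$$R_{\rm rand}\asymp\min\left\{1,\frac{N^{2/\gamma_k}}{\alpha^2}\right\}.$$

*Algorithm 1 attains this order. In particular, let $s=\lceil n^{1-\beta}\rceil$ with $\beta\in(0,1)$ fixed. Then recovery in $k(n)$ steps is possible for every diverging sequence $\alpha(n)$ if and only if*

$$k(n)\ge\frac{\log\log n}{\log\lambda_+}-O(1).$$

For fixed $k$, the critical amplitude is therefore $n^{\beta/\gamma}$, with $\gamma$ as follows.

| Procedure | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|
| Deterministic | 2 | 4 | 6 | 8 |
| Randomized, unknown amplitudes | 2 | 5 | 10 | 18.5 |
| Randomized, known amplitude | 3 | 8.5 | 19.25 | 40.625 |

Under the mean budget we can identify exact constants.

**Theorem 4.3.** *Let $s=\lceil n^{1-\beta}\rceil$ with $\beta\in(0,1)$ fixed, let the amplitude be known, and let $n\to\infty$.*

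*(a) Let $\alpha=\sqrt{2r\log n}$ with $r>0$ fixed. Put $\kappa=1$ for the class $\mathcal U$ and $\kappa=e$ for the class $\mathcal A$. If $r>\kappa\beta/2$, then $\overline R_{\rm det}\to0$ for some $k=O(\log n)$. If $r<\kappa\beta/2$, then $\liminf\overline R_{\rm det}\ge1-2r/(\kappa\beta)$ for every $k(n)$.*

*(b) Let $\alpha$ be fixed and $k(n)-\log_2\log n\to\infty$. For either noise class, $\overline R_{\rm rand}\to e^{-\alpha^2/2}$. The limit is the same if the noise is known to be independent $\mathcal N(0,1)$.*

In the setting of (b), then, heavy tails and dependence cost nothing in the limit. The Gaussian lower bound in (b) is a standard argument (Wald, 1947; Castro, 2014). The new part is that it can be attained uniformly over $\mathcal A$.

## 5 DISCUSSION

DS relies on the noise for the independence that makes null locations disappear geometrically. Dithered distillation supplies this independence itself. It uses the second moment only to retain signals and to make large readings rare.

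The two lower bounds use different kinds of noise. The law that forces constant risk in Theorem 4.2 is independent across locations and does not depend on the procedure or the support. The law in Theorem 4.1 is tailored to both, and it is dependent across locations. Neither bound is a claim about Gaussian noise.

Our upper bounds require the seed to be independent of the noise and the gain in (1) to be exact. The constants in Algorithm 1 were chosen for short proofs, and we have not evaluated its performance at practical sizes.

## 6 APPENDIX

We first analyze the procedures at a single location, whose index we suppress.

**Lemma 6.1.** *Run Algorithm 1 without aborting, under any law in $\mathcal A$.*

1. *A signal location is discarded with probability at most $\sigma^2/3$.*
2. *A null location is output with probability at most $\sigma^2/N$.*
3. *Every location uses energy at most $1/4$ in the first step and at most $N/2$ in total.*
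4. *A null location uses expected energy at most $\sigma^2/4$ after the first step.*

*Proof.* The true amplitude stays in $C$ unless $|Z^{(j)}|>w_j$ for some $j$. This has probability at most $\sum_jw_j^{-2}\le\sigma^2/3$, which proves 1.

At a null location $X^{(j)}=Z^{(j)}$. Draw all dithers in advance and put $A_j=\alpha c_j=16w_jh^{a_j}$. Survival through step $j$ requires some $u\ge1$ with

$$|Z^{(l)}-uA_lD^{(l)}|\le w_l\quad\text{for all }l\le j.$$

In particular it requires $Z^{(j)}\ge A_j/2$, an event of probability at most $4/A_j^2$.

If the amplitude is known, then $u=1$. Given $Z$, each $D^{(l)}$ with $l\le j$ must lie in a fixed interval of length $2w_l/A_l\le h^{-a_l}/2$.

If it is unknown, condition on $Z$ and $D^{(j)}$, and set $\hat u=Z^{(j)}/(A_jD^{(j)})$. Survival implies $|\hat u-u|\le w_j/A_j\le1/16$, so $\hat u\ge15/16$. Since $w_j/A_j\le w_l/A_l$ for $l<j$, it also implies

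$$|Z^{(l)}-\hat uA_lD^{(l)}|\le w_l+2A_lw_j/A_j\le3w_l.$$

Thus each $D^{(l)}$ with $l<j$ must lie in a fixed interval of length $6w_l/(\hat uA_l)\le h^{-a_l}/2$.

In both cases, independence of the dithers and (4) give

$$\Pr(\text{a null survives step }j)\le\frac4{A_j^2}\,2^{1-j}h^{2a_j-\gamma_j}\le\frac{\sigma^2}{Q_j}. \tag{6}$$

Taking $j=k'$ proves 2. The energy at step $j+1$ is at most $4c_{j+1}^2=2^{-j}Q_j/4$. Since $Q_0=1$ and $Q_j<N$ for $j<k'$, this proves 3. Multiplying by (6) and summing over $j\ge1$ proves 4. □

The next lemma is needed only for Theorem 4.3(b). It runs Wald's test in a random time window in which the noise looks stationary. The random choice of window comes from selective prediction (Drucker, 2013; Qiao and Valiant, 2019).

**Lemma 6.2.** *Fix $\alpha>0$, $\delta>0$ and $0<\eta<1/24$. There is a randomized test of one location, whose number of steps and total energy are bounded in terms of $\alpha,\delta,\eta$, with the following properties under every law in $\mathcal A$.*

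1. *A null uses expected energy at most $1-4\eta$ and passes with probability at most $\delta$.*
2. *Given $Z$, a signal of amplitude $\alpha$ fails with probability at most $e^{-(1-12\eta)\alpha^2/2}+\zeta(Z)$, where $\zeta\ge0$ and $\mathbb E\zeta\le2\eta$.*

*Proof.* Put $\Gamma=1+2/\eta$, and let $\psi$ clip its argument to $[-\Gamma,\Gamma]$. We choose $d>0$ small, then an integer $J$ large, and then an integer $m$ large.

*The window.* Arrange $(J+1)^m$ steps, in order, as the leaves of a complete $(J+1)$-ary tree. Choose a depth uniformly from $\{0,\dots,m-1\}$ and a uniform node at that depth. Its children define consecutive blocks $0,\dots,J$.

Fix $Z$ and consider the bounded vectors

$$y_j=\big(\psi(Z^{(j)}),\ \psi(Z^{(j)})^2,\ \mathbf 1\{|Z^{(j)}|>\Gamma-1\}\big).$$

Their averages over the nodes of a uniform root-to-leaf path form a martingale. Its squared increments have total expectation at most $\max_j\|y_j\|^2$. So the block averages $\bar y_t$ and the window average $\bar y$ satisfy

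$$\mathbb E\sum_{t=0}^J\|\bar y_t-\bar y\|^2\le\frac{J+1}{m}\max_j\|y_j\|^2.$$

Call the window *regular* if $\|\bar y_t-\bar y_0\|_\infty\le d\eta^{3/2}/2$ for all $t$. The probability of an irregular window tends to zero as $m\to\infty$, uniformly in $Z$.

*The test.* Observe block $0$ with zero energy. Let $\bar\psi$ be its average of $\psi(Z^{(j)})$, and let $v$ be $\eta$ plus its average of $\psi(Z^{(j)})^2$. Then $\eta\le v\le\Gamma^2+\eta$ and $\mathbb Ev\le1+\eta$.

In each block $t=1,\dots,J$, give energy $vd^2/\alpha^2$ to one uniformly chosen step. All other steps get zero energy. From the reading $X$ at the chosen step, form

$$Y_t=\frac{\psi(X)-\bar\psi}{\sqrt v}-\frac d2.$$

Stop and fail as soon as $Y_1+\dots+Y_t\le-c/d$, where $c=(1-9\eta)\alpha^2/2$. Pass if this never happens. Given $Z$ and the window, the $Y_t$ are independent, and $|Y_t|\le Y_*:=2\Gamma/\sqrt\eta+1$.

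*Nulls.* In a regular window, $\mathbb EY_t\le-(1-\eta)d/2$. By optional stopping, the number $\tau$ of blocks that receive energy has conditional mean

$$\mathbb E\tau\le\frac{2(c+dY_*)}{(1-\eta)d^2}.$$

Take $d$ so small that $2dY_*\le\eta\alpha^2$. Regular windows then contribute expected energy at most $(1+\eta)(1-8\eta)/(1-\eta)\le1-6\eta$. Passing requires $\tau=J$, which has conditional probability at most $\delta/2$ for large $J$. For large $m$, irregular windows add at most $\eta$ to the expected energy and $\delta/2$ to the passing probability.

*Signals.* By Markov's inequality, the third coordinate of $\bar y_0$ exceeds $\eta/4$ with probability at most $\eta$. Let $\zeta(Z)$ be the conditional probability that this happens or that the window is irregular. Then $\mathbb E\zeta\le2\eta$ for large $m$.

In the remaining case, for small $d$, each block has at most a fraction $\eta/2$ of steps with $|Z^{(j)}|>\Gamma-1$, and its average of $\psi(Z^{(j)})^2$ is at most $v$. The signal shifts a reading by $d\sqrt v\le1$. This raises $\psi$ by an amount in $[0,d\sqrt v]$, and by exactly $d\sqrt v$ when $|Z^{(j)}|\le\Gamma-1$. Hence

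$$\mathbb EY_t\ge(1-2\eta)d/2,\qquad \operatorname{Var}Y_t\le(1+d)^2.$$

With $\theta=(1-3\eta)d$ and $d$ small,

$$\log\mathbb Ee^{-\theta Y_t}\le-\tfrac12\theta(1-2\eta)d+\tfrac12\theta^2(1+d)^2e^{2\theta Y_*}\le0.$$

The maximal inequality for non-negative supermartingales bounds the failure probability by $e^{-\theta c/d}\le e^{-(1-12\eta)\alpha^2/2}$. □

We turn to lower bounds. As in Castro (2014), we compare supports that differ in one location.

Fix a procedure of risk $R$, and assign a noise law in the class to each support of size $s-1$ or $s$. Draw a uniform set $\mathcal S'$ of size $s-1$ and a uniform location $i\notin\mathcal S'$. Let $P_0$ describe the experiment with support $\mathcal S'$, and $P_1$ the experiment with support $\mathcal S'\cup\{i\}$. Amplitudes are drawn independently from a common law allowed by the signal class, and equal $\alpha$ unless stated otherwise. For $M>1$, put

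$$H=\{i\in\widehat{\mathcal S},\ |\widehat{\mathcal S}|\le Ms\},\qquad\omega=\frac n{n-s+1}.$$

Note that $\omega\le2$ when $N\ge2$, and $\omega\to1$ as $N\to\infty$.

**Lemma 6.3.** *Under either budget,*

$$E_0\sum_j\phi_i^{(j)}\le\omega,\qquad P_0(H)\le\frac{M\omega}N,\qquad R\ge\Big(1-\frac1M\Big)\big(1-P_1(H)\big).$$

*For independent $\mathcal N(0,1)$ noise and amplitude $\alpha$, also $\mathrm{KL}(P_0\|P_1)\le\omega\alpha^2/2$.*

*Proof.* Under $P_0$, given $\mathcal S'$, the index $i$ is uniform on $n-s+1$ locations and independent of the run. This gives the first two bounds. Under $P_1$, given the support and the run, $i$ is uniform on the support, so $P_1(i\notin\widehat{\mathcal S})=E_1\mathrm{NDP}$. Also, $|\widehat{\mathcal S}|>Ms$ implies $\mathrm{FDP}\ge1-1/M$. These facts give the third bound. The chain rule gives $\mathrm{KL}(P_0\|P_1)=\frac12\alpha^2E_0\sum_j\phi_i^{(j)}$. □

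**Lemma 6.4.** *Let $R(\alpha)$ denote $R_{\rm det}$ or $R_{\rm rand}$. If $\alpha\ge\alpha_0$, then $R(\alpha)\ge(\alpha_0/\alpha)^2R(\alpha_0)$.*

*Proof.* Put $t=\alpha/\alpha_0$. A procedure for $\alpha$ gives a procedure for $\alpha_0$ by multiplying all readings by $t$. Let $(\mu,Z)$ be admissible for $\alpha_0$, and let $\xi$ be an independent Bernoulli$(t^{-2})$ variable. Then $(t\mu,t\xi Z)$ is admissible for $\alpha$, in the same noise class. On $\{\xi=1\}$ the two procedures incur the same loss. □

For the lower bounds in Theorems 4.1 and 4.2, it therefore suffices to show $R\ge1/4$ whenever $\alpha^2$ is at most a small constant times the stated numerator. By Lemma 6.3 with $M=2$, this follows from $P_1(H)\le1/2$.

The last lemma constructs nulls that imitate signals exactly. Its uncorrelated version uses two-point martingale increments of the kind that are extremal for one-sided Chebyshev inequalities (Marshall, 1960).

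**Lemma 6.5.** *Fix a deterministic procedure. Write $b_j=\alpha\sqrt{\phi_i^{(j)}}$, $B_0=1$, and*

$$B_j=B_{j-1}+b_j^2\ \text{ for }\mathcal U,\qquad B_j=\max(B_{j-1},b_j^2)\ \text{ for }\mathcal A.$$

*There are noise laws in the respective class for which*

$$E_1\sum_j\frac{b_j^2}{B_{j-1}}\le\omega\alpha^2,\qquad P_1(H,\ B_k\le y)\le\frac{yM\omega}N\quad\text{for all }y>0.$$

*Proof.* Define $b_j$ and $B_j$ in the same way at every location. Fix a support, and give each location an independent label $U$ uniform on $[0,1]$. Signal locations have zero noise. Call a null *alive* after step $j$ if $U\le1/B_j$, and in that case set $Z^{(j)}=b_j$. For $\mathcal U$, a null that dies at step $j$ has $Z^{(j)}=-B_{j-1}/b_j$. All other noise entries are zero.

The procedure is deterministic, so this recursion defines the whole array as a function of the labels. It therefore defines a noise law. The array takes finitely many values.

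Fix a null location and all other labels, and consider the reference run in which that location is a signal. Its values $b_j,B_j$ do not depend on the location's own label. The actual run has the same readings as the reference run while the null is alive, and the same energies at the following step. The null is alive after step $j$ with probability $1/B_j$.

For $\mathcal A$, the conditional second moment of $Z^{(j)}$ is thus $b_j^2/B_j\le1$. For $\mathcal U$, it is zero if $b_j=0$, and otherwise it equals

$$\frac{b_j^2}{B_j}+\Big(\frac1{B_{j-1}}-\frac1{B_j}\Big)\frac{B_{j-1}^2}{b_j^2}=1.$$

To check the remaining conditions for $\mathcal U$, condition instead on the history of deaths before step $j$. This history determines all earlier noise. The labels of the living nulls are then independent, each uniform on its interval $[0,1/B_{j-1}]$. So the entries at step $j$ are conditionally independent. Each one is either identically zero or has conditional mean

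$$b_j\frac{B_{j-1}}{B_j}-\frac{B_{j-1}}{b_j}\cdot\frac{b_j^2}{B_j}=0.$$

Hence all entries are centred and pairwise uncorrelated.

Finally, the reference run for location $i$ under $P_0$ has law $P_1$. Therefore

$$E_0\sum_jb_j^2\ge E_1\sum_j\frac{b_j^2}{B_{j-1}},\qquad P_0(H)\ge E_1\frac{\mathbf 1_H}{B_k},$$

and Lemma 6.3 completes the proof. □

### 6.1 PROOF OF THEOREM 4.1

Put $f(t)=k(e^{t/k}-1)$ and $\Lambda=f(\log N)=k(N^{1/k}-1)$.

*Lower bound.* It suffices to treat $\mathcal U$ and a known amplitude. In Lemma 6.5, the inequality of arithmetic and geometric means gives

$$\sum_j\frac{b_j^2}{B_{j-1}}=\sum_j\Big(\frac{B_j}{B_{j-1}}-1\Big)\ge f(\log B_k).$$

Take $M=2$ and $y=N/16\geq16$. Since $f'(t+\log16)\le16f'(t)$, we have $\Lambda-f(\log y)\le16f(\log y)$. Markov's inequality now yields

$$P_1(H)\le\frac{4y}N+\frac{2\alpha^2}{f(\log y)}\le\frac14+\frac{34\alpha^2}\Lambda.$$

This is at most $1/2$ when $\alpha^2\le\Lambda/136$, as required.

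*Upper bound.* It suffices to treat $\mathcal A$ and unknown amplitudes. Let $l=\min(k,\lfloor\log N\rfloor)$ and $q=N^{1/l}\ge e$. If $l=k$, then $lq\le2\Lambda$. Otherwise $q\le e^{3/2}$ and $l\le\log N\le\Lambda$. In both cases $lq\le5\Lambda$.

At step $j\le l$, give each retained location energy $\phi_j=q^{j-1}/4$, and keep it if its reading is at least $\alpha\sqrt{\phi_j}/2$. A wrong decision at step $j$ requires $|Z^{(j)}|\ge\alpha\sqrt{\phi_j}/2$, which has probability at most $16/(\alpha^2q^{j-1})$. The expected numbers of misses and false discoveries are thus at most $32s/\alpha^2$ and $16sq/\alpha^2$.

Signals use total energy at most $n/2$, and nulls use at most $n/4$ in the first step. The later energy on nulls has mean at most $4nlq/\alpha^2$. So an abort is needed with probability at most $16lq/\alpha^2$. By (3), the risk is $O(\Lambda/\alpha^2)$. Returning the empty set has risk $1$, which completes the bound. □

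### 6.2 PROOF OF THEOREM 4.2

*Upper bound.* By Lemma 6.1, signals use energy at most $n/2$, and nulls use at most $n/4$ in the first step. The later energy on nulls exceeds $n/4$ with probability at most $\sigma^2$. By (3), the risk including aborts is at most

$$3\sigma^2=3\cdot128^2\,N^{2/\gamma_k}/\alpha^2.$$

It is also at most $2$.

*Lower bound.* It suffices to treat $\mathcal U$. Take $M=2$, and now put $h=(N/160)^{1/\gamma_k}$. Since $\gamma_k\ge2$, we have $h\ge N^{1/\gamma_k}/13$. Let $h_0\ge5$ be a large absolute constant.

If $h<h_0$, then $N^{1/\gamma_k}$ is bounded. For Gaussian noise, Lemma 6.3 and Pinsker's inequality give $P_1(H)\le4/N+\alpha/\sqrt2\le1/2$ whenever $\alpha\le1/2$. This settles that case, so assume $h\ge h_0$.

*The noise law.* Put $T_j=h^{a_j}$ and $K_l=10h^{\gamma_l}$. Let $\rho(x)=1$ for a known amplitude, and $\rho(x)=\min(1,5/|x|)$ for unknown amplitudes. For $1\le l\le k$, define

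$$g_l(x_1,\dots,x_l)=2^{-l}\rho(x_l)\,\mathbf 1\{|x_j|\le T_j\text{ for all }j\le l\}.$$

Let $\nu_l$ be the measure on $\mathbb R^k$ whose first $l$ coordinates have density $g_l/K_l$ and whose later coordinates vanish. Let $m_l$ be its mass.

For a known amplitude, (4) gives $m_l=1/(10T_l^2)$ and $\int x_l^2\,d\nu_l=1/30$. For unknown amplitudes, it gives

$$m_l=\frac1{10T_l^2}\int_0^{T_l}\rho\le\frac{\log T_l}{2T_l^2},\qquad\int x_l^2\,d\nu_l\le\frac1{10T_l^2}\int_0^{T_l}5x\,dx=\frac14.$$

Since $T_l\ge h^l$, we can choose $h_0$ so that $\sum_lT_l^{4/3}m_l\le1/8$ in both cases.

Give the locations independent noise sequences with the common law

$$\nu=\Big(1-\sum_lm_l\Big)\,\mathrm{Unif}[-1,1]^k+\sum_l\nu_l.$$

For $j<l$ we have $T_j\le T_l^{2/3}$. So coordinate $j$ has second moment at most $1/3+1/4+1/8<1$. The law is invariant under a sign change of any one coordinate, so the array belongs to $\mathcal U$.

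*Comparing signals with nulls.* Draw the amplitudes as independent copies of $u\alpha$, where $u=1$ in the known case and $u$ is uniform on $[1,2]$ in the unknown case. Let $P_*$ be $P_1$ conditioned on the noise at $i$ coming from the uniform component. This event has probability at least $7/8$.

Condition on $\mathcal S'$, $i$, the seed, and the amplitudes and noise at all other locations. These have the same law under $P_0$ and $P_*$. Then $b_j=\alpha\sqrt{\phi_i^{(j)}}$ is a function of the earlier readings $x_1,\dots,x_{j-1}$ at $i$. Under $P_*$, the first $l$ readings have density

$$2^{-l}\Pr\nolimits_u\big(|x_j-ub_j|\le1\text{ for all }j\le l\big). \tag{7}$$

Let $G_l=\{b_j\le T_j/4\text{ for all }j\le l\}$. We claim that (7) is at most $g_l$ on $G_l$. Where (7) is positive, $|x_j|\le2b_j+1\le T_j$. In the unknown case, if moreover $|x_l|\ge5$, then $b_l\ge2|x_l|/5$, and the probability in (7) is at most $2/b_l\le5/|x_l|$. This proves the claim.

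Under $P_0$ the readings at $i$ have law $\nu\ge\nu_l$. Thus, for every non-negative function $F$ of the conditioning variables and $x_1,\dots,x_l$,

$$E_*[F\mathbf 1_{G_l}]\le K_l\,E_0F. \tag{8}$$

This also holds for $l=0$, with $G_0$ the sure event.

Apply (8) to $F=\phi_i^{(l+1)}$. Since $T_{l+1}^2=h^{2+\gamma_l}$, Markov's inequality gives

$$P_*(G_l\setminus G_{l+1})\le\frac{16\alpha^2K_l}{T_{l+1}^2}E_0\phi_i^{(l+1)}=\frac{160\alpha^2}{h^2}E_0\phi_i^{(l+1)}.$$

Summing over $0\le l<k$ and using Lemma 6.3 gives $P_*(G_k^c)\le320\alpha^2/h^2$. Applying (8) to $F=\mathbf 1_H$ gives $P_*(H\cap G_k)\le4K_k/N=1/4$. Therefore

$$P_1(H)\le\frac18+\frac14+\frac{320\alpha^2}{h^2},$$

which is at most $1/2$ when $\alpha^2\le h^2/2560$. This proves the lower bound.

*The number of steps.* By the risk formula, every diverging amplitude is recoverable if and only if $N^{1/\gamma_{k(n)}}$ is bounded. The last assertion follows because $\gamma_k\asymp\lambda_+^k$ and $\log N\sim\beta\log n$. □

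### 6.3 PROOF OF THEOREM 4.3

*Part (a), lower bound.* In Lemma 6.5 we have $b_j^2/B_{j-1}\ge\kappa\log(B_j/B_{j-1})$. For $\mathcal U$ this is the inequality $x-1\ge\log x$. For $\mathcal A$ it is $x\ge e\log x$ when $B_j>B_{j-1}$, and it is trivial otherwise. Thus $\kappa E_1\log B_k\le\omega\alpha^2$. With $M$ fixed and $y=N/\log N$,

$$P_1(H)\le\frac{M\omega}{\log N}+\frac{\omega\alpha^2}{\kappa\log y}\longrightarrow\frac{2r}{\kappa\beta}.$$

Apply Lemma 6.3 and let $M\to\infty$.

*Part (a), upper bound.* Fix a small $\eta>0$. Put $q=e$ for $\mathcal A$ and $q=1+\eta$ for $\mathcal U$. Let $k=1+\lceil\log N/\log q\rceil$, $W_0=0$, and $W_j=q^{j-1}\sqrt{\log n}$ for $j\geq1$. At step $j$, give each retained location energy $b_j^2/\alpha^2$ and compute $V_j$, where

$$\begin{aligned}
b_j^2&=W_j,&V_j&=X^{(j)}/b_j&&\text{for }\mathcal A,\\
b_j^2&=W_j-W_{j-1},&V_j&=W_j^{-1}\textstyle\sum_{l\le j}b_lX^{(l)}&&\text{for }\mathcal U.
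\end{aligned}$$

Keep the location if $V_j\ge1-\eta$.

In both cases $V_j-\mu_i/\alpha$ is a fixed linear combination of noise variables, with second moment at most $1/W_j$. The expected number of misses is therefore at most $s\sum_j1/(\eta^2W_j)=o(s)$. The expected number of false discoveries is at most $n/((1-\eta)^2W_k)=o(s)$. By (3), the risk tends to zero.

Signals use total energy $O(sW_k/\alpha^2)=o(n)$. Each null uses expected energy at most

$$\frac1{\alpha^2}\Big(W_1+\frac1{(1-\eta)^2}\sum_{j=2}^k\frac{b_j^2}{W_{j-1}}\Big)\longrightarrow\frac{\beta\kappa_\eta}{2r(1-\eta)^2},$$

where $\kappa_\eta=e$ for $\mathcal A$ and $\kappa_\eta=\eta/\log(1+\eta)$ for $\mathcal U$. If $r>\kappa\beta/2$, this limit is below one for small $\eta$. The mean budget then holds for large $n$.

*Part (b), lower bound.* Use independent Gaussian noise and fix $M$. Lemma 6.3 gives $P_0(H)\to0$ and $\mathrm{KL}(P_0\|P_1)\le\alpha^2/2+o(1)$. The data-processing inequality for $\mathbf 1_H$ then gives $1-P_1(H)\ge e^{-\alpha^2/2}-o(1)$. Apply the risk bound in Lemma 6.3 and let $M\to\infty$.

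*Part (b), upper bound.* Fix $\eta\in(0,1/24)$. Each location goes through three phases and is discarded at its first failure. Seeds are independent across phases and locations. We choose the parameters starting from the last phase.

Phase 3 is Algorithm 1 without aborting, with all energies multiplied by a constant $L\ge1$. Its inputs are $\alpha\sqrt L$, $k_1=\lceil\log_2\log n\rceil$ and $\eta N/L$. Since $\gamma_{k_1}\ge2^{k_1}\ge\log n$, we have $h\le e$, and we choose $L$ so that $\sigma^2\le\eta$. By Lemma 6.1, this phase on its own loses a signal with probability at most $\eta$ and spends at most $\eta N/2$ on it. It outputs a null with probability at most $L/N$ and spends expected energy at most $L$ on it.

Phase 2 is a single step with gain $gD$, where $D$ is uniform on $[1,2]$. The location passes if $|X-\alpha gD|\le\eta^{-1/2}$. A signal fails with probability at most $\eta$. Choose the constant $g$ so that $2/(\alpha g\sqrt\eta)\le\eta/L$. A null then passes with probability at most $\eta/L$, conditionally on any value of $Z$.

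Phase 1 is the test of Lemma 6.2 with $\delta=\eta/(4g^2)$.

The total number of steps is $\log_2\log n+O(1)$, which is at most $k(n)$ for large $n$. Given $Z$, the outcomes that the three phases would have are independent. So a null uses expected energy at most

$$(1-4\eta)+4g^2\delta+(\eta/L)L=1-2\eta,$$

and the expected number of false discoveries is at most $n(\eta/L)(L/N)=\eta s$. Signals use total energy at most $O(s)+\eta n/2$. Hence the mean budget holds for large $n$.

Given $Z$, the signals are output independently. Signal $i$ is output with probability at least $1-e^{-(1-12\eta)\alpha^2/2}-\zeta_i(Z)$, where $\zeta_i\ge0$ and $\mathbb E\zeta_i\le4\eta$. Thus

$$\mathbb E\,\mathrm{NDP}\le e^{-(1-12\eta)\alpha^2/2}+4\eta.$$

Put $p=1-e^{-\alpha^2/4}$. The average of the $\zeta_i$ exceeds $p/2$ with probability at most $8\eta/p$. When it does not, Chebyshev's inequality gives at least $ps/4$ true discoveries with conditional probability $1-O(1/s)$. Therefore

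$$\mathbb E\,\mathrm{FDP}\le\frac{8\eta}p+\frac{4\eta}p+o(1).$$

All these bounds are uniform over $\mathcal A$. Letting $n\to\infty$ and then $\eta\to0$ completes the proof. □
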